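# Outer Trust Regions of fixed size in the method of multipliers for convex programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The Outer Trust-Region (OTR) version of the Augmented Lagrangian method was proved to converge under rules that send its radius to infinity. We study what happens, for smooth convex programs, when the radius and the penalty parameter stay fixed or, more generally, proportional and bounded away from zero.

If the primal iterates are bounded, the method converges for every radius and every norm. When the problem is feasible, cluster points are solutions, without constraint qualifications. The multipliers converge whenever a Lagrange multiplier exists. In that case, with exact subproblem solutions, the last iterate has error $O(1/k)$. The constant is quadratic in the ratio between the diameter of the sequence and the radius, and this dependence is sharp.

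For solvable convex quadratic programs with exact subproblem solutions, boundedness is not needed and convergence is linear. In general it is needed: on a coercive $C^\infty$ convex problem with two linear constraints, a fixed box drives the objective function to $+\infty$.

**Key words:** Convex programming, Augmented Lagrangian method, trust regions, move limits, complexity.

## 1 Introduction

Many optimization methods replace a hard problem by a sequence of easier ones, and their users often forbid the solution of each subproblem to lie far from the current point. Birgin, Castelani, Martinez and Martínez [1] called such a restriction an *Outer Trust Region*, and required that it spoil neither the tractability of the subproblems nor the convergence of the method. Their main target was *greediness* [2], the attraction of early iterates to very infeasible points. For a safeguarded Augmented Lagrangian method, they met the requirement with rules that send the radius to infinity along any bounded sequence. The trust region eventually disappears, and the theory of the unrestricted method takes over.

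This leaves a basic question open. Does the method of multipliers [7, 12] work when the trust region stays, and no growth of the penalty parameter compensates for it? We treat convex programs, the class for which the unrestricted method converges with any fixed penalty parameter [14].

The difficulty is that the multipliers keep accumulating constraint violation while the primal point is held back, so the iterates overshoot. In control theory this is called *windup*. The dual iteration is no longer a proximal point iteration, and its distance to the dual solutions may increase.

We center the trust region at the last iterate and use the classical multiplier update, without safeguards. For a fixed radius $\Delta$ and a fixed penalty parameter, our results are the following.

1. **Bounded sequences converge.** If the primal iterates are bounded, the classical conclusions hold for any norm and any $\Delta>0$, also with inexact subproblem solutions under a summability condition (Theorem 3.1). The radius may even change arbitrarily, provided that the penalty parameter changes in proportion and stays away from zero.

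2. **The cost of windup is quadratic.** Let the iterates have diameter at most $D$, let the subproblems be solved exactly, and let a multiplier exist. Then infeasibility and objective error are $O(1/k)$, and the stationarity residual is $O(1/k^2)$ (Theorem 4.1). The feasibility bound contains a factor $(D/\Delta)^2$, which is sharp. Damping the multiplier update reduces it to $D/\Delta$ (Theorem 4.2).

3. **Quadratic programs are safe.** For solvable convex quadratic programs and exact subproblem solutions, convergence is linear with no boundedness assumption (Theorem 5.1).

4. **In general, a trust region can destroy convergence.** There is a coercive $C^\infty$ convex problem on which every subproblem has a unique solution, the iterates stay away from feasibility, and the objective function tends to $+\infty$ (Theorem 6.1).

The convex theory without trust regions goes back to Rockafellar [14]. See [6] for rates and [3, 4] for inexact and safeguarded versions. These analyses control the error with respect to the unrestricted subproblem, and a trust region gives no such control a priori.

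Minimization of a single convex function over moving boxes or balls is studied in [5, 9, 11], where there are no multiplier updates. It is shown in [5] that the dual norm of the gradient decreases. The closest work is that of Laude and Patrinos [8]. For proximal point and Augmented Lagrangian methods with a finite, smooth, strictly convex proximal term, they obtain convergence along subsequences from a monotonicity property in the dual space. Our inequality (7) is a nonsmooth version of that property. It does not show by itself that the residuals vanish, and in Theorem 6.1 they do not. The main new tool is the multistep inequality (8). Finally, the scalar iteration of Problem A below is a saturated double integrator, of the kind studied in [17].

Section 2 states the algorithm and proves its basic inequalities. Sections 3, 4 and 5 deal with convergence, complexity and quadratic programs. Section 6 contains the negative results, and Section 7 the conclusions.

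**Notation.** We write $\|\cdot\|$ for the Euclidean norm. The trust regions are defined by an arbitrary norm $|\cdot|$ on $\mathbb R^n$, with dual norm $|\cdot|_*$. The normal cone to $\Omega$ at $x$ is $\mathcal N_\Omega(x)$.

## 2 Algorithm

We consider the problem

$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)=0,\ g(x)\le 0,\ x\in\Omega. \tag{1}$$

Here $h:\mathbb R^n\to\mathbb R^m$ is affine, $f,g_1,\dots,g_p$ are convex and continuously differentiable on $\mathbb R^n$, and $\Omega$ is nonempty, closed and convex. For $y=(\lambda,\mu)\in\mathbb R^m\times\mathbb R^p_+$, let

$$\mathcal L(x,y)=f(x)+\lambda^Th(x)+\mu^Tg(x),$$

$$L_\rho(x,y)=f(x)+\frac\rho2\Big(\|h(x)+\lambda/\rho\|^2+\|(g(x)+\mu/\rho)_+\|^2\Big).$$

Gradients are taken with respect to $x$. The optimal value is $f^*$. A *Lagrange multiplier* is a $y^*\in\mathbb R^m\times\mathbb R^p_+$ with $\inf_\Omega\mathcal L(\cdot,y^*)=f^*\in\mathbb R$.

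**Algorithm 2.1**

Let $\beta>0$, $\rho_{\min}>0$, $x^0\in\Omega$ and $y^0\in\mathbb R^m\times\mathbb R^p_+$ be given. Put $t_0=0$ and perform the following steps for $k=1,2,\dots$

**Step 1.** *Choose the parameters.* Take any $\rho_k\ge\rho_{\min}$, and set $\Delta_k=\beta\rho_k$ and $t_k=t_{k-1}+\rho_k$. Take $\varepsilon_k\ge0$, in such a way that $\sum_k t_k\varepsilon_k<\infty$.

**Step 2.** *Minimize in the trust region.* Find $x^k\in\Omega$ with $|x^k-x^{k-1}|\le\Delta_k$, and $w^k\in\nabla L_{\rho_k}(x^k,y^{k-1})+\mathcal N_\Omega(x^k)$, such that

$$\langle w^k,x^k-x^{k-1}\rangle+\Delta_k|w^k|_*\le\rho_k\varepsilon_k. \tag{2}$$

**Step 3.** *Update the multipliers.* Set

$$u^k=\big(h(x^k),\ \max\{g(x^k),-\mu^{k-1}/\rho_k\}\big),\qquad y^k=y^{k-1}+\rho_ku^k. \tag{3}$$

**Remarks**

1. For $\varepsilon_k=0$, Step 2 is the optimality condition for minimizing $L_{\rho_k}(\cdot,y^{k-1})$ over the intersection of $\Omega$ with the trust region. Hence it can always be carried out. We call the algorithm *exact* if all $\varepsilon_k$ vanish.
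2. The vector $u^k$ is the feasibility-complementarity measure of [1]. It satisfies $\|(h(x^k),g(x^k)_+)\|\le\|u^k\|$.
3. Any constant pair $(\rho,\Delta)$ is allowed, by taking $\beta=\Delta/\rho$.

Let $w^0=\nabla\mathcal L(x^0,y^0)$. Let $u^0=(h(x^0),g(x^0))$, with $g_i(x^0)$ replaced by its positive part when $\mu_i^0=0$. For $u=(u_h,u_g)$, define the convex function

$$F(x,u)=\begin{cases}f(x)&\text{if }x\in\Omega,\ h(x)=u_h,\ g(x)\le u_g,\\ +\infty&\text{otherwise.}\end{cases}$$

For $k\ge0$, put

$$\ell_k=F(x^k,u^k)+\langle y^k,u^k\rangle,\qquad \gamma_k=\beta|w^k|_*,\qquad \eta_k=\sum_{j>k}\varepsilon_j,$$

$$E_k=\gamma_k+\tfrac12\|u^k\|^2+\eta_k .$$

**Lemma 2.1.** *For all $k\ge0$ we have $(w^k,-y^k)\in\partial F(x^k,u^k)$. That is, for all $(x,u)$,*

$$F(x,u)+\langle y^k,u\rangle\ge\ell_k+\langle w^k,x-x^k\rangle. \tag{4}$$

*Proof.* We have $\mu^k\ge0$ and $w^k\in\nabla\mathcal L(x^k,y^k)+\mathcal N_\Omega(x^k)$. If $\mu^k_i>0$, the corresponding entry of $u^k$ equals $g_i(x^k)$. Hence $\ell_k=\mathcal L(x^k,y^k)$. Where $F$ is finite, the left-hand side of (4) is at least $\mathcal L(x,y^k)$, and this function is convex in $x$. □

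**Lemma 2.2.** *For all $k\ge1$,*

$$\ell_k-\ell_{k-1}\le\rho_k\big(\langle u^k,u^{k-1}\rangle-\gamma_k+\varepsilon_k\big), \tag{5}$$

$$\ell_k-\ell_{k-1}\ge\rho_k\|u^k\|^2-|w^{k-1}|_*\,|x^k-x^{k-1}|\ge\rho_k\big(\|u^k\|^2-\gamma_{k-1}\big), \tag{6}$$

$$E_k+\tfrac12\|u^k-u^{k-1}\|^2\le E_{k-1}. \tag{7}$$

*Moreover, for $0\le k<K$,*

$$\sum_{j=k+1}^K\rho_j\big(\gamma_j-\varepsilon_j-\langle u^j,u^{j-1}-u^K\rangle\big)\le\langle w^k,x^k-x^K\rangle. \tag{8}$$

*Proof.* Evaluating (4) at $(x^j,u^j)$ gives, for all $j$ and $k$,

$$\ell_j-\ell_k\ge\langle y^j-y^k,u^j\rangle+\langle w^k,x^j-x^k\rangle.$$

The choice $j=k-1$, together with (2), gives (5). Exchanging the two indices gives (6). Comparing (5) and (6) yields

$$\gamma_k+\langle u^k,u^k-u^{k-1}\rangle\le\gamma_{k-1}+\varepsilon_k,$$

which is (7). Finally, the choice $j=K$ bounds $\ell_K-\ell_k$ from below, and the sum of the inequalities (5) bounds it from above. Comparing the two bounds gives (8). □

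Inequality (7) already excludes greediness for convex problems. If $x^0$ is feasible, $y^0=0$ and the algorithm is exact, then $\|u^k\|^2\le2\beta|\nabla f(x^0)|_*$ for every $k$.

## 3 Convergence

In this section and the next, $\{x^k\}$ is bounded, as happens when $\Omega$ is bounded. Let $D>0$ satisfy $|x^j-x^k|\le D$ for all $j,k$, and put

$$T=D/\beta,\qquad N=1+2T/\rho_{\min},\qquad A=126NT .$$

Let $K(k)$ be the first index with $t_{K(k)}-t_k\ge2T$. Then $K(k)-k\le N$. Let $e_k=E_k-E_{K(k)}$.

The first lemma says that a large stationarity residual forces $E_k$ to decrease soon.

**Lemma 3.1.** *For all $k\ge0$,*

$$\gamma_k\le2e_k+4\sqrt{Ne_kE_{k+1}}\le\tfrac13E_{k+1}+14Ne_k. \tag{9}$$

*Proof.* Use (8) with $K=K(k)$. Its right-hand side is at most $T\gamma_k$, and the weights $\rho_j$ add up to at least $2T$. Hence some $j\in\{k+1,\dots,K\}$ satisfies

$$\gamma_j-\varepsilon_j-\langle u^j,u^{j-1}-u^K\rangle\le\gamma_k/2 .$$

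Since $E_j\ge E_k-e_k$ and $\eta_k-\eta_j\ge\varepsilon_j$, we also have

$$\gamma_j-\varepsilon_j\ge\gamma_k-e_k-\tfrac12\|u^j\|^2+\tfrac12\|u^k\|^2\ge\gamma_k-e_k-\langle u^j,u^j-u^k\rangle .$$

Therefore

$$\gamma_k/2\le e_k+\langle u^j,(u^{j-1}-u^k)+(u^j-u^K)\rangle\le e_k+\|u^j\|\sum_{i=k+1}^K\|u^i-u^{i-1}\| .$$

Now $\|u^j\|\le\sqrt{2E_{k+1}}$. By (7) and the Cauchy–Schwarz inequality,

$$\sum_{i=k+1}^K\|u^i-u^{i-1}\|\le\sqrt{2Ne_k}. \tag{10}$$

This proves the first inequality. The second follows from $4\sqrt{ab}\le a/3+12b$ and $N\ge1$. □

**Lemma 3.2.** *For $0\le k<K$,*

$$\sum_{j=k+1}^K\rho_jE_j\le\ell_K-\ell_k+AE_k+2\sum_{j>k}\rho_j\eta_{j-1}. \tag{11}$$

*The last series converges.*

*Proof.* The full series $\sum_{j\ge1}\rho_j\eta_{j-1}$ equals $\sum_jt_j\varepsilon_j$, which is finite.

Put $\bar\rho_j=\min\{\rho_j,T\}$, so that $|x^j-x^{j-1}|\le\beta\bar\rho_j$. By (2),

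$$\rho_j\gamma_j\le\bar\rho_j\gamma_j+\rho_j\varepsilon_j. \tag{12}$$

Insert $\|u^j\|^2=2(E_j-\gamma_j-\eta_j)$ in (6), and use (12) and then (9):

$$\begin{aligned}\ell_j-\ell_{j-1}&\ge2\rho_jE_j-\bar\rho_j(2\gamma_j+\gamma_{j-1})-2\rho_j\eta_{j-1}\\&\ge\rho_jE_j-14N\bar\rho_j(2e_j+e_{j-1})-2\rho_j\eta_{j-1}.\end{aligned}$$

The decrement $E_{i-1}-E_i$ is a part of $e_l$ exactly when $l<i$ and $t_{i-1}-t_l<2T$. Over these indices $l$, the sum of the $\bar\rho_l$ and the sum of the $\bar\rho_{l+1}$ are each at most $3T$. Hence

$$\sum_{j>k}\bar\rho_j(2e_j+e_{j-1})\le9TE_k,$$

and (11) follows by summation. □

**Theorem 3.1.** *Assume that Algorithm 2.1 generates a bounded sequence $\{x^k\}$. Then:*

1. *$w^k\to0$, and every cluster point of $\{x^k\}$ minimizes $\|h(x)\|^2+\|g(x)_+\|^2$ over $\Omega$.*
2. *If (1) is feasible, then $\sum_k\rho_kE_k<\infty$, $f(x^k)\to f^*$, and every cluster point solves (1).*
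3. *If (1) has a Lagrange multiplier, then $\{y^k\}$ converges to one.*

*Proof.* By (7), $E_k$ converges, so $e_k\to0$. By (9), $\gamma_k\to0$, and so $\|u^k\|$ has a limit $r$. By (6), $\liminf\ell_k/t_k\ge r^2$.

Take $x\in\Omega$ and $u=(h(x),g(x)_+)$. Since $\|y^k\|\le(r+o(1))t_k$, inequality (4) gives $\limsup\ell_k/t_k\le r\|u\|$. Hence $r\le\|u\|$, which proves the first statement.

If $x$ is feasible, (4) gives $\limsup\ell_k\le f(x)$. By (11), $\sum\rho_kE_k<\infty$. Since $E_k$ is nonincreasing, this implies $t_kE_k\to0$. Moreover,

$$\|y^k-y^0\|^2\le t_k\sum_j\rho_j\|u^j\|^2=O(t_k).$$

Therefore $\langle y^k,u^k\rangle\to0$ and $\limsup f(x^k)\le f(x)$. Cluster points are feasible, so the second statement follows.

Let $y^*$ be a multiplier, so that $F(x,u)+\langle y^*,u\rangle\ge f^*$ for all $(x,u)$. Use this at $(x^k,u^k)$, and use (4) at $(x^*,0)$, where $x^*$ is a cluster point. We obtain

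$$\langle y^k-y^*,u^k\rangle\le\ell_k-f^*\le T\gamma_k. \tag{13}$$

By (3) and the first of these inequalities,

$$\|y^k-y^*\|^2+\rho_k^2\|u^k\|^2\le\|y^{k-1}-y^*\|^2+2\rho_k(\ell_k-f^*). \tag{14}$$

Since $\sum\rho_k\gamma_k<\infty$, the sequence $\|y^k-y^*\|$ converges for every multiplier $y^*$. Passing to the limit in (4) shows that every cluster point of $\{y^k\}$ is a multiplier. Hence $\{y^k\}$ converges. □

**Remark.** If the solution is unique, $\{x^k\}$ converges and the trust region is eventually inactive. From then on the method is the classical one.

## 4 Complexity

**Theorem 4.1.** *Assume that Algorithm 2.1 is exact, that $\{x^k\}$ is bounded, and that $y^*$ is a Lagrange multiplier. Put*

$$M=\sqrt2\,\|y^0-y^*\|+150\,NT\sqrt{E_0}.$$

*Then, for all $k\ge1$,*

$$\beta|w^k|_*+\tfrac12\|u^k\|^2\le\frac{64M^2}{t_k^2}, \tag{15}$$

$$|f(x^k)-f^*|\le(\|y^*\|+M)\|u^k\|+D|w^k|_* .$$

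For constant $\rho$ and $\Delta\le D$, this gives, with a universal constant $C$,

$$\|u^k\|\le\frac Ck\left(\frac{\|y^0-y^*\|}{\rho}+\Big(\frac D\Delta\Big)^2\sqrt{E_0}\right). \tag{16}$$

The first term is the bound for the unrestricted method [6]. The second is the price of the trust region.

*Proof.* Let $S_k=\sum_{j>k}\rho_jE_j$. Since $\limsup\ell_K\le f^*$, inequality (11) gives

$$S_k\le f^*-\ell_k+AE_k. \tag{17}$$

By (12), $\gamma_k=0$ whenever $\rho_k>T$.

We first bound $Y=\sup_k\|y^k-y^*\|$. Let $i\ge1$ be the first index with $\ell_i>f^*$, if there is one. Then $S_i\le AE_0$ by (17), and (13) gives

$$\sum_{k\ge1}\rho_k(\ell_k-f^*)_+\le T(\rho_i\gamma_i+S_i)\le T(T+A)E_0 .$$

If there is no such index, the sum is zero. In both cases, (14) yields

$$Y\le\|y^0-y^*\|+16NT\sqrt{E_0},$$

and hence $\sqrt2\,Y+A\sqrt{E_0}\le M$.

By (13) and (17), $S_j\le Y\|u^j\|+AE_j\le M\sqrt{E_j}$. Also,

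$$\rho_j^2E_j=\rho_j^2\gamma_j+\tfrac12\|y^j-y^{j-1}\|^2\le T^2E_0+2Y^2\le M^2 .$$

Therefore $S_{j-1}=\rho_jE_j+S_j\le2M\sqrt{E_j}$.

Given $k\ge1$, let $j\le k$ be the first index with $t_j\ge t_k/2$. As $E_k$ is nonincreasing, $\frac12t_kE_k\le S_{j-1}$. Thus

$$t_k^2E_k\le8M\,t_j\sqrt{E_j}.$$

So $a=\max_{1\le k\le K}t_k\sqrt{E_k}$ satisfies $a^2\le8Ma$ for every $K$, which proves (15). The bound on the objective function follows from (13), because $f(x^k)=\ell_k-\langle y^k,u^k\rangle$ and $Y\le M$. □

One of the two factors $D/\Delta$ in (16) can be removed by making the multiplier step shorter than the penalty parameter.

**Theorem 4.2.** *Let $s>0$. In Algorithm 2.1, replace $\rho_k$ by $\rho_k+s$ in $L_{\rho_k}$ and in the definition of $u^k$, and nowhere else. Set $w^0=\nabla L_s(x^0,y^0)$ and $u^0=(h(x^0),\max\{g(x^0),-\mu^0/s\})$. Under the assumptions of Theorem 4.1, the bound (15) holds with $N=1+T/s$.*

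*Proof.* The proof of Lemma 2.1 now gives $(w^k,-y^k-su^k)\in\partial F(x^k,u^k)$. Replace $F$ by $F+\frac s2\|u\|^2$, also in the definition of $\ell_k$. Then (4) holds with the extra term $\frac s2\|u-u^k\|^2$ on its right-hand side. Consequently, the coefficient $\frac12$ in (7) becomes $\frac12+s/\rho_k$.

For $K=K(k)$ we have

$$\sum_{i=k+1}^K\Big(\frac12+\frac s{\rho_i}\Big)^{-1}\le\frac{2T}s+2,$$

so the Cauchy–Schwarz inequality gives (10) with $N=1+T/s$. The argument leading to (15) uses $N$ only through (10) and $N\ge1$, and it applies unchanged to the new $F$. □

If $D$ is known, for instance as the diameter of $\Omega$, the choice $s=T$ gives (16) with $D/\Delta$ in place of $(D/\Delta)^2$.

## 5 Convergence for quadratic programs

We now drop the boundedness assumption. A *polyhedral* multifunction is one whose graph is a finite union of convex polyhedra. We use two known facts.

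- The subdifferential of a closed proper convex piecewise linear-quadratic function is polyhedral [15, Proposition 12.30].
- If $\Phi$ is polyhedral, there is $\kappa>0$ such that $\operatorname{dist}(z,\Phi(0))\le\kappa\|v\|$ for all small $v$ and all $z\in\Phi(v)$ [13].

**Theorem 5.1.** *Let $f$ be convex quadratic, $g$ affine and $\Omega$ a polyhedron. Assume that (1) has a solution and that Algorithm 2.1 is exact. Then $\{y^k\}$ converges R-linearly to a Lagrange multiplier. The distance from $x^k$ to the solution set tends R-linearly to zero.*

*Proof.* Let $X^*$ and $\Lambda^*$ be the sets of solutions and multipliers. Both are nonempty. The points $z^k=(x^k,u^k,w^k,y^k)$ belong to the set

$$\{(x,u,w,y):(w,-y)\in\partial F(x,u)\},$$

which is a finite union of polyhedra. By (7), $u^k$ and $w^k$ are bounded, $E_k$ has a limit $E_\infty$, and $u^k-u^{k-1}\to0$.

*The sequence $\{u^k\}$ converges.* Let $\bar u$ be a cluster point, and put $\bar\gamma=E_\infty-\frac12\|\bar u\|^2$. There are arbitrarily long blocks of consecutive indices on which $(u^j,\gamma_j)$ is arbitrarily close to $(\bar u,\bar\gamma)$. By the pigeonhole principle, we can find one of the polyhedra, $P$, and indices $k_q<K_q$, such that:

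- $z^{k_q},z^{K_q}\in P$ and $K_q-k_q\to\infty$;
- $(u^j,\gamma_j)\to(\bar u,\bar\gamma)$ uniformly for $k_q\le j\le K_q$.

Put $\tau_q=t_{K_q}-t_{k_q}$, so that $\tau_q\to\infty$. Taking a subsequence, assume that $w^{k_q}\to\bar w$ and $(x^{K_q}-x^{k_q})/\tau_q\to d$. Then $|d|\le\beta$. Dividing (8) by $\tau_q$ gives

$$\beta|\bar w|_*=\bar\gamma\le-\langle\bar w,d\rangle.$$

Let $Z$ be the linear subspace parallel to the affine hull of $P$. It contains the limit of $(z^{K_q}-z^{k_q})/\tau_q$, which is $(d,0,0,\bar u)$. By monotonicity of $\partial F$, the quadratic form $\langle x,w\rangle-\langle u,y\rangle$ is nonnegative on $Z$. It vanishes at $(d,0,0,\bar u)$. Therefore

$$\langle d,w\rangle=\langle\bar u,u\rangle\quad\text{for all }(x,u,w,y)\in Z.$$

For these vectors,

$$\begin{aligned}\beta|\bar w+w|_*+\tfrac12\|\bar u+u\|^2&\ge-\langle\bar w+w,d\rangle+\tfrac12\|\bar u+u\|^2\\&\ge\beta|\bar w|_*+\tfrac12\|\bar u\|^2+\tfrac12\|u\|^2 .\end{aligned}$$

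Thus $(\bar u,\bar w)$ minimizes $\beta|w|_*+\frac12\|u\|^2$ over the projection of the affine hull of $P$ on the $(u,w)$ variables. All minimizers share the component $\bar u$, so $\bar u$ is determined by $P$. Hence $\{u^k\}$ has finitely many cluster points. Since $u^k-u^{k-1}\to0$, we conclude that $(u^k,\gamma_k)$ converges to some $(\bar u,\bar\gamma)$.

*The limit is zero.* We have $\langle y^k,u^k\rangle/t_k\to\|\bar u\|^2$. By (5), $\limsup\ell_k/t_k\le\|\bar u\|^2-\bar\gamma$. So $\limsup f(x^k)/t_k\le-\bar\gamma$. But $f(x^k)\ge f^*-\langle y^*,u^k\rangle$ is bounded below, and hence $\bar\gamma=0$.

Now (6) gives $\liminf\ell_k/t_k\ge\|\bar u\|^2$. On the other hand, $|x^k-x^0|\le\beta t_k$, and (4) at a solution gives $\ell_k\le f^*+o(t_k)$. Thus $\bar u=0$.

*The rate is linear.* This part adapts the error bound argument of [10]. Apply the second fact to $\Phi(w,u)=\{(x,y):(w,-y)\in\partial F(x,u)\}$. For large $k$,

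$$\operatorname{dist}\big((x^k,y^k),X^*\times\Lambda^*\big)\le\kappa\|(w^k,u^k)\|. \tag{18}$$

In particular, for large $k$ some solution $x^*$ satisfies $|x^*-x^{k-1}|\le\Delta_k/2$. By (2) and (4), $\ell_k-f^*\le-\rho_k\gamma_k/2$.

The first inequality in (13) and inequality (14) do not need boundedness. With $\delta_k=\operatorname{dist}(y^k,\Lambda^*)$, they give

$$\rho_k\gamma_k\le2\delta_k\|u^k\|,\qquad \|y^k-y^*\|^2+\rho_k^2\|u^k\|^2\le\|y^{k-1}-y^*\|^2\quad(y^*\in\Lambda^*).$$

Since $\delta_k\to0$, the right-hand side of (18) is eventually at most $2\kappa\|u^k\|$. Therefore

$$\Big(1+\frac{\rho_{\min}^2}{4\kappa^2}\Big)\delta_k^2\le\delta_{k-1}^2 .$$

As $\|y^k-y^{k-1}\|=\rho_k\|u^k\|\le\delta_{k-1}$, both claims follow. □

## 6 Examples

### 6.1 Windup

Consider the scalar problem with $f=0$, $h(x)=x$, $\Omega=\mathbb R$, solved exactly with $\rho_k=1$. Then $y^k=y^{k-1}+x^k$. The point $x^{k-1}-\Delta_k$ solves the subproblem exactly when the resulting $y^k$ is nonnegative.

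**Problem A: the bound (16) is sharp.** Let $\Delta=1$ and $(x^0,y^0)=(q,0)$, where $q$ is an even positive integer. For $j\le2q-1$,

$$x^j=q-j,\qquad y^j=j(2q-1-j)/2\ge0 .$$

So the method goes from $(q,0)$ to $(-(q-1),0)$ in $2q-1$ iterations. By symmetry and induction, $|x^k|=j$ at iteration $k=q^2-j^2$. The primal-dual solution is reached after exactly $q^2$ iterations.

Here $y^0=y^*$, $E_0=q^2/2$, and we may take $D=2q$. At $k=3q^2/4$ we have $k|u^k|=3q^3/8$, which is a fixed multiple of $(D/\Delta)^2\sqrt{E_0}$.

The bound of Theorem 4.2 with $s=T$ also has the right order. There $E_0=5q^2/2$, and any method with steps of length at most one has $k|x^k|\ge q^2/4$ at $k=q/2$.

**Problem B: the ratio $\Delta_k/\rho_k$ cannot be arbitrary.** Start at $(1,0)$ and fix an integer $q\ge1$. Use the radius $1/(q+2)$ for $q+2$ iterations, and then the radius $1/q$ for $q$ iterations.

In the first part, $x$ decreases to $0$ and $y$ increases to $(q+1)/2$. In the second part, $x$ decreases to $-1$ and $y$ returns to $0$. Repeating this pattern gives a periodic orbit. So an arbitrarily small relative oscillation of $\Delta_k/\rho_k$ can prevent convergence.

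### 6.2 Divergence

**Theorem 6.1.** *Let $\rho,\Delta>0$ and $|\cdot|=\|\cdot\|_\infty$. There are a dimension $n$, a coercive convex $C^\infty$ function $f:\mathbb R^n\to\mathbb R$, a surjective linear map $h:\mathbb R^n\to\mathbb R^2$, and an initial pair $(x^0,y^0)$ with the following properties.*

1. *The origin is the unique minimizer of $f$. Hence it solves (1), with $\Omega=\mathbb R^n$, no inequalities and multiplier zero.*
2. *Every subproblem of the exact Algorithm 2.1 with $\rho_k=\rho$ and $\Delta_k=\Delta$ has a unique solution.*
3. *$\|h(x^k)\|\ge\sqrt3/2$ for all $k$, and $f(x^k)\to+\infty$.*

The idea is to let $u^k$ circle a hexagon ever more slowly, so that the total loss in (7) is finite. We prescribe the trajectory first, and then obtain $f$ by convex interpolation of values and gradients, as in [16].

*Proof.* Replacing $f$ and $h$ by $\rho f(\cdot/\Delta)$ and $h(\cdot/\Delta)$, we may assume $\rho=\Delta=1$. Below, $c$ and $C$ denote positive constants.

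*Part 1: a periodic orbit.* Let $a_i=(\cos\frac{i\pi}3,\sin\frac{i\pi}3)$, with indices modulo 6. Define $U,V:\mathbb R\to\mathbb R^2$ by

$$U(i)=a_{i-2},\quad U'=a_i\text{ on }(i,i+1),\qquad V'=U,\quad V(0)=-\tfrac12(a_5+a_0).$$

Then $V(i)=-\frac12(a_{i-1}+a_i)$, and both functions have period 6. Put $\hat b_j(\theta)=\langle a_j,V(\theta)\rangle$.

For $\theta=i+\alpha$ with $0<\alpha\le1$, let $\iota(\theta)=i$ and

$$\sigma_1=\frac{(1-\alpha)(3+\alpha)}4,\qquad\sigma_2=\frac{\alpha(4-\alpha)}4,\qquad\sigma=\sigma_1+\sigma_2\in\Big[\frac34,\frac78\Big].$$

Direct calculation gives

$$(\hat b_i,\dots,\hat b_{i+5})=(-\sigma,\ -\sigma_2,\ \sigma_1,\ \sigma,\ \sigma_2,\ -\sigma_1).$$

In particular, $|\hat b_j(0)|\le\frac34\le\sigma$. Define $b_j(\theta)$ by

$$(b_i,\dots,b_{i+5})=\big(-\sigma,\ -\sigma_2,\ \tfrac23\sigma_1,\ \tfrac23\sigma,\ \tfrac23\sigma,\ \tfrac23\sigma_2-\sigma_1\big).$$

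Both vectors have sum zero, and $-\sigma\le b_j\le\frac23\sigma$. The partial sums of $\hat b-b$, starting from index $i$, are

$$0,\quad0,\quad\tfrac13\sigma_1,\quad\tfrac13(2\sigma_1+\sigma_2),\quad\tfrac23\sigma_2,\quad0 .$$

Hence the following function is 6-periodic in $\theta'$ and nonnegative:

$$G(\theta,\theta')=\int_\theta^{\theta'}\big(\hat b_{\iota(r)}(\theta)-b_{\iota(r)}(\theta)\big)\,dr\ \ge0 .$$

*Part 2: slowing down.* Let $R_1=12$ and $R_{\nu+1}=\lfloor13R_\nu/12\rfloor$. Divide the time axis $t>0$ into consecutive stages. Stage $\nu$ consists of $2\lceil\sqrt{R_\nu}\,\rceil$ loops, and each loop consists of six sides of duration $R_\nu$. All these intervals are open on the left and closed on the right.

Put $R(t)=R_\nu$ on stage $\nu$, and let $\theta(t)=\int_0^tdr/R(r)$. Since $R_\nu$ grows geometrically,

$$c\,t^{2/3}\le R(t)\le C\,t^{2/3}\quad\text{for large }t.$$

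Define

$$u(t)=U(\theta(t)),\quad y(t)=R(t)\big(V(\theta(t))-V(0)\big),\quad\varphi(t)=R(t)\langle V(0),u(t)-U(0)\rangle .$$

These functions are continuous, and $y'=u$.

A loop has type *first*, *last* or *middle*, according to its position in its stage. Let $\xi(t)\in\mathbb R^{18}$ have one coordinate for each type and each side $i$. This coordinate is the time spent, up to $t$, on side $i$ of loops of that type. Thus $\xi'$ is a coordinate vector, and the entries of $\xi(t)$ add up to $t$.

Let $v(t)\in\mathbb R^{18}$ have entry $b_i(\theta(t))$ at each of the three coordinates of side $i$, with two exceptions:

- in the first half of a stage, the six entries of type *last* equal $\frac56\sigma$;
- in the second half of a stage, the six entries of type *first* equal $-\sigma$.

Here $\sigma=\sigma(\theta(t))$. All entries lie in $[-\sigma,\frac56\sigma]$, and the entry of the coordinate that is moving at time $t$ is $-\sigma$. Set

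$$H(t,t')=\varphi(t')-\varphi(t)-\langle v(t),\xi(t')-\xi(t)\rangle+\langle y(t),u(t')-u(t)\rangle .$$

Call the pair $(t,t')$ *near* if $|t'-t|\le R(t)^{3/2}$, and *far* otherwise. Let $\bar t=\max\{t,t'\}$. We claim that, for large $t$ and $t'$,

$$H(t,t')\ge0\ \text{ for near pairs},\qquad|H(t,t')|\le C\,\bar t^{\,2/3}\ \text{ for all pairs}. \tag{19}$$

For the second claim, note that $\varphi$, $y$, and the coordinates of $\xi$ of types *first* and *last* are $O(\bar t^{\,2/3})$. The six *middle* coordinates differ from each other by $O(\bar t^{\,2/3})$, and $\sum_ib_i=0$. Hence

$$\langle v(t),\xi(t')\rangle=O(\bar t^{\,2/3}), \tag{20}$$

also for $t'=t$, and the second claim follows.

For the first claim, write $\theta=\theta(t)$, $\theta'=\theta(t')$, $R=R(t)$ and $R'=R(t')$. Differentiating with respect to $t'$ shows that

$$H(t,t')=\int_t^{t'}\Big[\hat b_i(0)+\frac R{R(r)}\big(\hat b_i(\theta)-\hat b_i(0)\big)-\langle v(t),\xi'(r)\rangle\Big]dr,\qquad i=\iota(\theta(r)).$$

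Half a stage, minus one loop, lasts longer than $R^{3/2}$. So a near pair falls into one of the three cases below. We will use a simple bound: if a function has period $6R'$, mean zero and absolute value at most $B$, then its integral over any interval is at least $-3R'B$.

(a) *The time $t'$ is in the closure of the stage of $t$.* No exceptional entry of $v(t)$ occurs in the integral. Therefore $H(t,t')=R\,G(\theta,\theta')\ge0$.

(b) *A stage ends at $t_*$, with $t\le t_*<t'$.* Then $t$ is in the second half of its stage, $R\le R'$, and $H(t,t_*)\ge0$ by (a). After $t_*$, the first two terms of the integrand form a convex combination of $\hat b_i(0)$ and $\hat b_i(\theta)$. This combination has mean zero and absolute value at most $\sigma$.

On the first loop after $t_*$, the integrand is therefore nonnegative, and its integral over that whole loop is $6R'\sigma$. Later the integrand has mean zero and absolute value at most $2\sigma$, so it contributes at least $-6R'\sigma$. Thus $H(t,t')\ge0$.

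(c) *A stage ends at $t_*$, with $t'<t_*<t$.* Then $t$ is in the first half of its stage, and $R=(1+\delta)R'$ with $0\le\delta\le\frac1{12}$. With $\theta_*=\theta(t_*)$,

$$\begin{aligned}H(t,t')={}&(R-R')\,G(\theta,\theta_*)+R'\,G(\theta,\theta')\\&+\int_{t'}^{t_*}\Big[\big(\langle v(t),\xi'(r)\rangle-b_i(\theta)\big)-\delta\big(\hat b_i(\theta)-\hat b_i(0)\big)\Big]dr .\end{aligned}$$

The first two terms are nonnegative. In the integrand, the term with $\delta$ has mean zero and absolute value at most $\sigma/6$. The other term is at least $\sigma/6$ on the last loop before $t_*$, and is zero before that loop.

So the integrand is nonnegative on that loop, and its integral over the whole loop is at least $R'\sigma$. Earlier times contribute at least $-R'\sigma/2$. This proves (19).

*Part 3: sampling.* Let $\psi(t)=t/20-t^{3/4}$, and consider integers $k\ge k_0$, where $k_0$ is large. Define

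$$u^k=u(k),\qquad y^k=y(k)+\tfrac12u^k,$$

$$v^k=v(k)+\psi'(k)(1,\dots,1),\qquad\varphi_k=\varphi(k)-\tfrac14\|u^k\|^2+\psi(k).$$

The sides have integer endpoints, so $u$ is affine on $[k-1,k]$. Hence $y^k=y^{k-1}+u^k$. Since $0<\psi'(k)<\frac1{20}$ and $\sigma/6\ge\frac18$, we have $\frac56\sigma+\psi'(k)\le\sigma-\psi'(k)$. Therefore

$$\langle v^k,\xi(k)-\xi(k-1)\rangle=-\sigma+\psi'(k)=-\|v^k\|_\infty. \tag{21}$$

For $j,k\ge k_0$, let $\bar t=\max\{j,k\}$ and

$$\Psi(k,j)=\psi(j)-\psi(k)-\psi'(k)(j-k)\ge\tfrac3{32}\,\bar t^{\,-5/4}(j-k)^2 .$$

We claim that, if $k_0$ is large enough,

$$\begin{aligned}&\varphi_j-\varphi_k-\langle v^k,\xi(j)-\xi(k)\rangle+\langle y^k,u^j-u^k\rangle\\&\qquad=H(k,j)+\Psi(k,j)-\tfrac14\|u^j-u^k\|^2\ \ge\ \tfrac12\Psi(k,j).\end{aligned} \tag{22}$$

The equality follows from the definitions. For near pairs, $H\ge0$ and $\|u^j-u^k\|^2\le C\,\bar t^{\,-4/3}(j-k)^2$, which suffices because $\frac43>\frac54$. For far pairs, $|j-k|\ge c\,\bar t$, so $\Psi\ge c\,\bar t^{\,3/4}$. The other terms are $O(\bar t^{\,2/3})$ by (19). This proves (22).

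*Part 4: the objective function.* Let $J$ be the matrix whose rows are the $2^{18}$ sign vectors of $\mathbb R^{18}$. Then $\|J\xi\|_\infty=\|\xi\|_1$. Since $v^k/\|v^k\|_\infty$ is a convex combination of sign vectors, we can write

$$v^k=J^T\omega^k,\qquad\|\omega^k\|_1=\|v^k\|_\infty .$$

Put $n=2^{18}+2$ and $x^k=(J\xi(k),u^k)$. Let $h$ be the projection on the last two coordinates. Then $\|x^k-x^{k-1}\|_\infty=1$.

Let $\zeta(x)=\sqrt{1+\|x\|^2}-1$, which is strictly convex, and define

$$f_k(x)=\varphi_k+\langle(\omega^k,-y^k),x-x^k\rangle+\delta_k\,\zeta(x-x^k).$$

By convexity of $\psi$, the quotient $\Psi(k,j)/|j-k|$ is bounded away from zero for fixed $k$. Also $\zeta(x^j-x^k)\le C|j-k|$. By (22), we can choose $\delta_k\in(0,1/k]$ so small that

$$f_k(x^j)\le\varphi_j-\delta_k\quad\text{for all }j\ge k_0,\ j\ne k. \tag{23}$$

By (20), uniformly on bounded sets,

$$f_k(x)=\psi(k)-k\psi'(k)+O(k^{2/3})=-\tfrac14k^{3/4}+O(k^{2/3}).$$

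Thus $f_k\to-\infty$ uniformly on bounded sets, and $f_k(0)\le-1$ if $k_0$ is large. Since $\varphi_k/k\to\frac1{20}$ and $\|x^k\|\le Ck$, we may add one more function $f_\star=c\,\zeta$, with $\delta_\star=1$, that also satisfies (23).

Take a convex $C^\infty$ function $\chi$ that vanishes on $(-\infty,-1]$, has positive derivative on $(-1,\infty)$, and satisfies $\chi(0)=1$. Define $f(x)$ as the unique $\tau$ such that

$$\sum_{k\in\{\star,\,k_0,\,k_0+1,\dots\}}\chi\Big(\frac{f_k(x)-\tau}{\delta_k}\Big)=1 .$$

The sum is locally finite and convex in $(x,\tau)$, and its derivative in $\tau$ is negative wherever the sum is positive. Hence $f$ is well defined, convex and, by the implicit function theorem, $C^\infty$.

Each term is at most one, so $f\ge f_k$ for every index. By (23), $f(x^k)=f_k(x^k)=\varphi_k$. Likewise $f(0)=f_\star(0)=0$. As $f\ge c\,\zeta$, the function $f$ is coercive and the origin is its unique minimizer.

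Finally, $\nabla f(x^k)=\nabla f_k(x^k)=(\omega^k,-y^k)$. Therefore, for $k>k_0$,

$$w^k=\nabla L_1(x^k,y^{k-1})=(\omega^k,0),$$

and (21) says that (2) holds with $\varepsilon_k=0$. So $x^k$ solves the subproblem centered at $x^{k-1}$. It is the only solution, because the strictly convex function $f_k$ lies below $f$ and touches it at $x^k$.

The algorithm started at $(x^{k_0},y^{k_0})$ thus generates this sequence. The points $h(x^k)=u^k$ lie on a regular hexagon with inradius $\sqrt3/2$, and $f(x^k)=\varphi_k\to\infty$. □

## 7 Conclusions

For convex programs with bounded iterates, an outer trust region need not disappear for the method of multipliers to converge. It is enough to keep its radius proportional to the penalty parameter and bounded away from zero. With exact subproblem solutions and a Lagrange multiplier, the classical rate survives, at a cost that is quadratic in $D/\Delta$. Boundedness is superfluous for the exact method on solvable convex quadratic programs, but not for general convex programs, even coercive ones. So the requirement of [1], that an OTR modification preserve convergence, can fail for a fixed box.

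Our results do not cover nonconvex problems, and the rates assume exact subproblem solutions. We do not know whether divergence can occur with Euclidean trust regions, or in small dimension.
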